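# Smooth fit and singularities in stochastic differential switching games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum switching games with finitely many regimes, constant switching costs satisfying the strict triangle inequality, and a nondegenerate diffusion that depends on the regimes. We prove, in every dimension, an interior $C^{1,\alpha}$ estimate for the associated Isaacs system whose exponent and constant do not depend on the switching costs. It holds for every solution under the no free loop property. Without that property, and for a large discount rate, it holds for the largest and the smallest solution. If the diffusion matrices are within $\delta$ of the identity, the same solutions satisfy a cost-independent $W^{2,p}$ estimate for $2\le p\le c/\delta$. Finally, we show that the order $1/\delta$ is sharp. For every small $\eta>0$ we construct a game in the plane, with three regimes and all switching costs equal to one, whose Isaacs system has a unique solution of linear growth, and this solution has a singularity of order $|x|^{2-\eta}$.

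**AMS subject classifications:** 49N70, 49N60, 49L25, 35B65, 35R35

**Keywords:** stochastic differential game, switching strategies, quasi-variational inequality, smooth fit, singular solution

## 1 Introduction

The theory of two-person zero-sum differential games began with Isaacs [14]. Fleming and Souganidis [12] identified the values of stochastic games with viscosity solutions of second order equations. Games in which the players pay to switch between finitely many regimes were studied by Yamada [24], Yong [25], and Ishii and Koike [15]. The finite horizon stochastic case was treated by Tang and Hou [21], Djehiche et al. [7], and Hamadène and Mu [13].

We work with the infinite horizon game of El Asri and Mazid [8]. Players I and II choose piecewise constant regimes $i_t,j_t\in\mathcal I=\{1,\dots,q\}$, and the state follows
$$dX_t=b^{i_tj_t}(X_t)\,dt+\sigma^{i_tj_t}(X_t)\,dW_t,\qquad X_0=x\in\mathbb R^m .$$
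Player I receives $f^{i_tj_t}(X_t)$ per unit time from player II. A switch from $i$ to $k$ costs player I the amount $C(i,k)$, and a switch from $j$ to $l$ costs player II the amount $\chi(j,l)$. Payments are discounted at rate $r>0$. The Isaacs system of the game is
$$\max\Big\{\min\big[rV^{ij}-\mathcal A^{ij}V^{ij}-f^{ij};\ V^{ij}-M^{ij}[V]\big];\ V^{ij}-N^{ij}[V]\Big\}=0,\tag{1.1}$$
where $\mathcal A^{ij}$ is the generator of $X$ in regime $(i,j)$ and
$$M^{ij}[V]=\max_{k\ne i}\{V^{kj}-C(i,k)\},\qquad N^{ij}[V]=\min_{l\ne j}\{V^{il}+\chi(j,l)\}.$$

In [8] the value is characterized as the unique viscosity solution of (1.1) under the *no free loop property*: along a closed chain of switches, the two players never pay the same total. Optimal strategies are then derived by supposing that a classical solution exists. Explicit computations of switching regions, such as [9], rely on smooth fit. It is therefore important to know how smooth the value really is.

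For one player, Pham [19] proved smooth fit in dimension one. Evans and Friedman [10] solved the Bellman equation by means of uniform second derivative bounds for approximating systems of switching type, a method that rests on convexity. Aleksanyan [1] studied $C^{1,1}$ regularity for two modes, and showed that it can fail when state-dependent costs vanish at a point. For two players, Yamada [24] obtained locally bounded second derivatives in a cyclic switching game without free loops.

Bounds of this last kind depend on the costs, and give no information as one approaches a free loop. Yet free loops are present whenever $C=\chi$, and in all four numerical examples of [8].

Our aim is a regularity theory that does not depend on the costs. We assume Lipschitz data, constant costs satisfying the strict triangle inequality, and a nondegenerate diffusion.

1. Under the no free loop property, solutions of (1.1) satisfy an interior $C^{1,\alpha}$ estimate that is **independent of the switching costs** (Theorem 1). The exponent depends only on $m$, $q$ and the ellipticity constants.
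2. Under the same property solutions are locally $C^{1,1}$. If the diffusion matrices are within $\delta$ of the identity, they satisfy a cost-independent $W^{2,p}$ estimate for $2\le p\le c_m/\delta$ (Theorem 2).
3. For large $r$, both cost-independent estimates hold for the largest and the smallest solution with no assumption on loops (Corollary 1).
4. The order $1/\delta$ is sharp, and $\alpha$ cannot always be taken arbitrarily close to one. For every small $\eta>0$ there is a **planar game with three regimes and unit costs**, with constant diffusion matrices within $O(\eta)$ of the identity, whose unique solution is $C^{1,1-\eta}$ and no better (Theorem 3). This game has free loops.

The first result is the counterpart for switching games of the $C^{1,\alpha}$ estimate of Trudinger [23] and Caffarelli [2] for scalar Isaacs equations. The fourth has no scalar counterpart. Scalar uniformly elliptic equations can have singular solutions in higher dimensions [17], but in the plane they are classically solvable by Nirenberg's theorem [18]. Thus charging the players for their switches can make the value *less* smooth.

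The scalar proof applies the Krylov–Safonov theorem to difference quotients. For (1.1) this breaks down: comparison only shows that the largest difference quotient over all regimes is a subsolution and that the smallest is a supersolution. We use instead the two-point method of Ishii and Lions [16] to find a segment of maximal slope in a blow-up. The strong maximum principle and the finiteness of the set of regimes then force one component of the blow-up to be linear, and the obstacles pass this on to the other components. One step borrows an observation of Crandall and Evans [5] on lines of maximal slope.

The singular example is glued from homogeneous solutions of linear equations. Constructions of this kind were recently used for Bellman equations, at degrees above two, by Fernández-Real [11].

Section 2 contains the assumptions and the classical tools. Section 3 describes the game and proves three elementary lemmas. Section 4 analyzes blow-ups. The estimates are proved in Section 5, and the singular game is constructed in Section 6.

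## 2 Assumptions and problem formulation

Let $q\ge2$ and $S=\mathcal I\times\mathcal I$. For $s=(i,j)\in S$ put
$$a^s=\tfrac12\sigma^s(\sigma^s)^{T},\qquad \mathcal A^sv=\operatorname{tr}(a^sD^2v)+b^s\cdot Dv .$$
We write $B_\rho(x)$ for open balls and $B_\rho=B_\rho(0)$. The letter $K$ denotes constants that may change from line to line. The first three assumptions are always in force.

**[H1]** The functions $b^s:\mathbb R^m\to\mathbb R^m$ and $\sigma^s:\mathbb R^m\to\mathbb R^{m\times d}$ are Lipschitz.

**[H2]** The functions $f^s:\mathbb R^m\to\mathbb R$ are Lipschitz.

**[H3]** The costs are real constants, $C(i,i)=\chi(i,i)=0$, and for $j\ne i,k$,
$$C(i,k)<C(i,j)+C(j,k),\qquad \chi(i,k)<\chi(i,j)+\chi(j,k).$$

A *move of player I* is a pair $s\to t$ with $s=(i,j)$, $t=(k,j)$ and $k\ne i$. Its *price* is $c(s,t)=-C(i,k)$. A *move of player II* is a pair $s\to t$ with $s=(i,j)$, $t=(i,l)$ and $l\ne j$. Its price is $c(s,t)=\chi(j,l)$. A *loop* is a chain of moves $s_1\to\dots\to s_n\to s_1$ through distinct elements of $S$. The next two assumptions are made only where stated.

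**[H4]** (Nondegeneracy) On the open set under consideration, $\lambda I\le a^s\le\Lambda I$ for all $s$, where $0<\lambda\le\Lambda$.

**[H5]** (No free loop) The total price of every loop is different from zero.

**Definition 1.** A family $V=(V^s)_{s\in S}$ of continuous functions on an open set is a *subsolution* (resp. *supersolution*) of (1.1) if the following holds. Whenever $\varphi\in C^2$ and $V^s-\varphi$ has a local maximum (resp. minimum) at $x$, the left side of (1.1), with $\mathcal A^sV^s$ replaced by $\mathcal A^s\varphi$, is $\le0$ (resp. $\ge0$) at $x$. It is a *solution* if it is both.

All differential inequalities for continuous functions are understood in the viscosity sense. The Pucci operators $\mathcal P^+(X)$ and $\mathcal P^-(X)$ are the maximum and the minimum of $\operatorname{tr}(AX)$ over $\lambda I\le A\le\Lambda I$. We use the following classical results.

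**(T1)** *Krylov–Safonov estimate* [22]. The continuous functions with $|v|\le1$ and
$$\mathcal P^-(D^2v)-|Dv|-1\le0\le\mathcal P^+(D^2v)+|Dv|+1\quad\text{in }B_1$$
are equicontinuous on compact subsets of $B_1$.

**(T2)** *Harnack inequality and strong maximum principle* [4, Chapter 4]. If $v\ge0$, $\mathcal P^-(D^2v)\le k$ and $\mathcal P^+(D^2v)\ge-k$ in $B_\rho$, then $\sup_{B_{\rho/2}}v\le K(v(0)+k\rho^2)$. If $\mathcal P^+(D^2v)\ge0$ in a connected open set and $v$ attains its maximum there, then $v$ is constant. The same holds for minima when $\mathcal P^-(D^2v)\le0$.

**(T3)** *Theorem on sums* [6, Theorem 3.2]. Let $v$ be continuous and $\varphi\in C^2$. Suppose that $v(x)-v(y)-\varphi(x,y)$ has a local maximum at $(x,y)$, and put $H=D^2\varphi(x,y)$. For every $\epsilon>0$ there are symmetric matrices $X,Y$ such that $(D_x\varphi,X)\in\bar J^{2,+}v(x)$, $(-D_y\varphi,Y)\in\bar J^{2,-}v(y)$, and
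$$-\Big(\frac1\epsilon+\|H\|\Big)I\le\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le H+\epsilon H^2 .$$
Here $\bar J^{2,\pm}$ are the closed second order superjet and subjet.

## 3 The zero-sum switching game

### 3.1 Setting of the problem

A control of player I is an increasing sequence of stopping times $\tau_n\to\infty$, together with regimes $k_n$ chosen at these times. A control $(\rho_n,l_n)$ of player II is defined in the same way. Starting from $(k_0,l_0)=(i,j)$, the payoff is
$$J=\mathbb E\Big[\int_0^\infty e^{-rt}f^{i_tj_t}(X_t)\,dt-\sum_{n\ge1}e^{-r\tau_n}C(k_{n-1},k_n)+\sum_{n\ge1}e^{-r\rho_n}\chi(l_{n-1},l_n)\Big].$$
The upper and lower values are obtained by letting one player use a nonanticipative strategy against the controls of the other; see [8, Section 3.1]. We use the game only through the following result.

**Theorem A** ([8, Lemma 2 and Theorems 2 and 3]). *There is $r_0$, depending only on $b$ and $\sigma$, such that for $r>r_0$:*

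*(i) The upper and lower values are solutions of (1.1) in $\mathbb R^m$. They are Lipschitz, with a constant that does not depend on the costs.*

*(ii) Under [H5], every subsolution of linear growth lies below every supersolution of linear growth.*

In [8], condition [H5] is imposed on closed chains with repetitions allowed. We apply (ii) only to costs that satisfy this stronger version as well. The proofs of Theorems 1–3 do not use Theorem A.

### 3.2 Preliminary results

Given $V$, we call the move $s\to t$ *active* at $x$ if $V^s(x)-V^t(x)=c(s,t)$. A loop whose moves are all active at the same point has total price zero.

**Lemma 1.** *A continuous family $V$ solves (1.1) if and only if, for every $s$:*

*(S0) $M^s[V]\le V^s\le N^s[V]$;*

*(S1) $rV^s-\mathcal A^sV^s-f^s\le0$ in the open set where no move of I from $s$ is active;*

*(S2) $rV^s-\mathcal A^sV^s-f^s\ge0$ in the open set where no move of II from $s$ is active.*

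*In that case, if $s\to t$ is active at $x$, then no move of the same player from $t$ is active at $x$.*

*Proof.* Conditions (S0)–(S2) clearly imply (1.1). Conversely, let $V$ be a solution. A continuous function can be touched from above by test functions on a dense set, and likewise from below. By continuity, $V^s\le N^s[V]$ everywhere, and $V^s\ge M^s[V]$ wherever $V^s<N^s[V]$.

Suppose that $V^{ij}=V^{il}+\chi(j,l)$ at $x$, with $l\neq j$. If also $V^{il}=V^{il'}+\chi(l,l')$ for some $l'\ne l$, then [H3] gives $V^{ij}>V^{il'}+\chi(j,l')$, which is impossible. Hence $V^{il}<N^{il}[V]$ at $x$. Therefore, for every $k$,
$$V^{ij}=V^{il}+\chi(j,l)\ge V^{kl}-C(i,k)+\chi(j,l)\ge V^{kj}-C(i,k).$$
This proves (S0), and the last assertion for player II. The assertion for player I follows from (S0) and [H3] in the same way. Given (S0), conditions (S1) and (S2) restate Definition 1. $\Box$

By symmetry, the min-max system considered in [8] has the same solutions as (1.1).

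**Lemma 2.** *Let $V$ be a solution in an open set where [H4] holds and where $|b^s|\le k_1$ and $|f^s-rV^s|\le k_2$ for all $s$. Then every component satisfies*
$$\mathcal P^-(D^2V^s)-k_1|DV^s|-k_2\le0\le\mathcal P^+(D^2V^s)+k_1|DV^s|+k_2 .\tag{3.1}$$

*Proof.* Let $V^s-\varphi$ have a local maximum at $x$. If no move of I from $s$ is active at $x$, the second inequality follows from (S1). If such a move $s\to t$ is active, then $V^t\le V^s-c(s,t)$ with equality at $x$. So $V^t-\varphi$ has a local maximum at $x$, and (S1) applies to $V^t$ by Lemma 1. The first inequality is symmetric. $\Box$

**Lemma 3.** *Assume [H5] and let $V$ be a solution. Let $x,y$ be two points, and let $S'\subset S$ be a nonempty set such that no move from $S'$ to $S\setminus S'$ is active at $x$ or at $y$. Among the $s\in S'$ that maximize $V^s(x)-V^s(y)$, there is one from which no move of I is active at $x$ and no move of II is active at $y$.*

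*Proof.* Let $s$ be a maximizer. If a move $s\to t$ of I is active at $x$, then $t\in S'$ and
$$V^t(x)=V^s(x)-c(s,t),\qquad V^t(y)\le V^s(y)-c(s,t).$$
If a move $s\to t$ of II is active at $y$, then $t\in S'$ and
$$V^t(x)\ge V^s(x)-c(s,t),\qquad V^t(y)=V^s(y)-c(s,t).$$
In both cases $t$ is again a maximizer and the inequality is an equality. So the move is active at both points. If the lemma were false, we could iterate and obtain a loop that is active at $x$. This contradicts [H5]. $\Box$

This is the only place where [H5] enters the proof of Theorem 1. No lower bound on the absolute value of the loop prices is needed.

## 4 Blow-up of coupled families

We now isolate the properties of solutions that survive rescaling. They do not involve the costs. For a finite family $u=(u^s)_{s\in S'}$ put
$$\Phi_u(x,y)=\max_{s\in S'}\big(u^s(x)-u^s(y)\big).$$

**Definition 2.** A finite family $u$ of continuous functions on an open set is *coupled* if:

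(F1) $\mathcal P^-(D^2u^s)\le0\le\mathcal P^+(D^2u^s)$ for every $s$;

(F2) whenever $\varphi$ is $C^2$ near $(x,y)$ and $\Phi_u-\varphi$ has a local maximum there,
$$\mathcal P^+\big(\varphi_{xx}+\varphi_{xy}+\varphi_{yx}+\varphi_{yy}\big)-2\lambda\langle\varphi_{xy}e,e\rangle\ge0\qquad\text{for all }|e|\le1 .$$

Both properties are preserved by the dilations $u(\theta\,\cdot)/\theta$. They are also preserved by locally uniform limits, by the usual stability of viscosity inequalities.

Put $K_0=m\Lambda/\lambda$, and define $t_0\in(0,1)$ by $t_0+K_0t_0^2=1$.

**Lemma 4.** *Let $u$ be coupled in $B_4$. Let $x_0\in B_1$, $\ell\in\mathbb R$ and $\kappa>0$, and set*
$$\varphi(x,y)=\ell|x-y|+\kappa\big(|x-x_0|^2-K_0|x-y|^2\big),\qquad \mathcal D=\{|x-x_0|\le1,\ |x-y|\le t_0\}.$$
*If $\Phi_u\le\varphi$ on $\partial\mathcal D$, then $\Phi_u(x_0,y)\le\ell|x_0-y|$ for $|x_0-y|\le t_0$.*

*Proof.* It suffices to show that $\Phi_u\le\varphi$ in $\mathcal D$. This holds on the diagonal, where $\Phi_u=0$. A positive maximum of $\Phi_u-\varphi$ would therefore be attained at an interior point with $x\ne y$. Take $e=(x-y)/|x-y|$. The matrix inside $\mathcal P^+$ in (F2) is $2\kappa I$, and $\langle\varphi_{xy}e,e\rangle=2\kappa K_0$. So (F2) gives $2\kappa m\Lambda-4\kappa\lambda K_0\ge0$, which is false. $\Box$

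**Proposition 1.** *Let $u=(u^s)_{s\in S'}$ be coupled in $B_1$, with $u^s(0)=0$ for all $s$. Suppose that $S'$ carries a connected graph such that $u^s-u^t$ does not change sign whenever $\{s,t\}$ is an edge. Then there are $\xi\in\mathbb R^m$ and $\theta_n\downarrow0$ such that, for every $s\in S'$,*
$$u^s(\theta_nx)/\theta_n\to\xi\cdot x\quad\text{locally uniformly.}$$

*Proof.* We divide the proof into five steps.

**Step 1. The blow-up.** Apply Lemma 4 to $\tilde u=4u(\cdot/4)$, with $\kappa>2\max_s\sup_{B_3}|\tilde u^s|$ and $\ell=2\kappa/t_0$. Since $K_0t_0^2\le1$, we have $\varphi\ge\kappa\ge\Phi_{\tilde u}$ on $\partial\mathcal D$. As $x_0\in B_1$ is arbitrary, all $u^s$ are Lipschitz in $B_{1/4}$.

For $\theta\le1/4$, let $L_\theta$ be the largest of their Lipschitz constants in $B_\theta$. Put $L=\inf_\theta L_\theta=\lim_{\theta\downarrow0}L_\theta$. Along some sequence $\theta_n\downarrow0$, the families $u_n=u(\theta_n\cdot)/\theta_n$ converge locally uniformly to a coupled family $v$ in $\mathbb R^m$. Its components are $L$-Lipschitz and vanish at the origin. If $L=0$ we are done, so let $L>0$.

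**Step 2. There are $x\ne y$ with $\Phi_v(x,y)=L|x-y|$.** Suppose not. By compactness there is $\kappa\in(0,L)$ such that
$$\Phi_v\le Lt_0-2\kappa\quad\text{on }\{|x|\le2,\ |x-y|=t_0\}.$$
For large $n$ we have $\Phi_{u_n}\le Lt_0-\kappa$ on this set. For large $n$ the components of $u_n$ are also $L'$-Lipschitz in $B_4$, where $L'=L+\kappa/2$.

Use Lemma 4 for $u_n$ with this $\kappa$ and with $\ell=L'-\kappa$. Write $t=|x-y|$. On the part of $\partial\mathcal D$ where $|x-x_0|=1$,
$$\varphi=L't+\kappa(1-t-K_0t^2)\ge L't\ge\Phi_{u_n}.$$
On the part where $t=t_0$, we have $\varphi\ge L't_0-\kappa\ge\Phi_{u_n}$. So the components of $u_n$ are $\ell$-Lipschitz in $B_1$. This says that $L_{\theta_n}\le L-\kappa/2$, a contradiction.

**Step 3. Such a segment starts at every point.** Let $z\ne0$ be the difference $x-y$ found in Step 2. Consider
$$g(y)=\Phi_v(y+z,y),\qquad g_k(y)=\max_x\big\{\Phi_v(x,y)-k|x-y-z|^2\big\}.$$
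Then $0\le g_k-g\le L^2/(4k)$.

Suppose that $g_k-\psi$ has a local maximum at $y$, with $\psi\in C^2$, and let $x$ attain the maximum defining $g_k(y)$. Then (F2) applies at $(x,y)$ with $\varphi=k|x-y-z|^2+\psi(y)$. Taking $e=0$ gives $\mathcal P^+(D^2\psi(y))\ge0$. Thus $\mathcal P^+(D^2g_k)\ge0$, and in the limit $\mathcal P^+(D^2g)\ge0$.

Now $g\le L|z|$, with equality at one point. By (T2), $g\equiv L|z|$.

**Step 4. One component is linear.** By Step 3, the finitely many closed sets
$$\{y:\ v^s(y+z)-v^s(y)=L|z|\},\qquad s\in S',$$
cover $\mathbb R^m$. One of them contains an open ball $B$. Fix that $s$ and put $e=z/|z|$.

For $y\in B$, the $L$-Lipschitz function $v^s$ has slope $L$ along the whole segment $[y,y+z]$. Hence $Dv^s=Le$ almost everywhere in $B$. So, for a suitable constant, $h(x)=v^s(x)-Le\cdot x-\mathrm{const}$ vanishes in $B$.

The function $h$ satisfies (F1) and is nonincreasing in the direction $e$. Therefore $h\le0$ in $B+[0,\infty)e$ and $h\ge0$ in $B-[0,\infty)e$. By (T2) it vanishes in both sets. In particular, for a fixed $y\in B$ we have $v^s(y+te)=v^s(y)+Lt$ for all real $t$.

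For any $x$ and any $t>0$, the Lipschitz bound now gives
$$Lt-L|x-y-te|\le v^s(x)-v^s(y)\le-Lt+L|x-y+te| .$$
Letting $t\to\infty$, as in [5], we get $v^s(x)-v^s(y)=Le\cdot(x-y)$. Since $v^s(0)=0$, it follows that $v^s(x)=Le\cdot x$.

**Step 5. All components are equal.** Let $\{s,t\}$ be an edge with $v^s$ linear. Then $v^t-v^s$ satisfies (F1), does not change sign, and vanishes at the origin. By (T2) it is zero. The graph is connected, so the proposition holds with $\xi=Le$. $\Box$

## 5 Regularity of the solution of Isaacs' system of quasi-variational inequalities

Call a solution $V$ in $B_1$ *normalized* if [H4] and [H5] hold and, in $B_1$, for all $s$,
$$|b^s|\le1,\qquad\|a^s(x)-a^s(y)\|\le|x-y|,\qquad|V^s|\le1,\qquad|f^s-rV^s|\le1 .$$
Let $G(\rho)$ be the graph on $S$ in which $s$ and $t$ are joined when $s\to t$ or $t\to s$ is active somewhere in $B_\rho$. As $\rho$ decreases, its connected components can only split. For $S'\subset S$ and $\xi\in\mathbb R^m$ put
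$$E(S',\rho,\xi)=\frac1\rho\max_{s\in S'}\sup_{x\in B_\rho}|V^s(x)-V^s(0)-\xi\cdot x| .$$
We first show that this quantity decays as long as a component does not split.

**Lemma 5.** *There is $\epsilon_0\in(0,1/4]$, depending only on $m,q,\lambda,\Lambda$, with the following property. Let $V$ be normalized, let $0<\rho\le\epsilon_0$, and let $S'$ be a connected component of both $G(\rho)$ and $G(\epsilon_0\rho)$. Suppose that $\xi\in\mathbb R^m$ and $\mu>0$ satisfy*
$$E(S',\rho,\xi)\le\mu,\qquad\rho(1+|\xi|)\le\epsilon_0\mu .\tag{5.1}$$
*Then $E(S',\theta\rho,\xi')\le\mu/2$ for some $\theta\in[\epsilon_0,1/4]$ and some $\xi'\in\mathbb R^m$.*

*Proof.* Suppose that for each $n\ge4$ the statement fails with $\epsilon_0=1/n$. Let $V_n,\rho_n,\xi_n,\mu_n$ be counterexamples, each with its own coefficients and costs. Along a subsequence, the set $S'$ and the graph $G(\rho_n/n)$ do not depend on $n$. For $s\in S'$ and $x\in B_1$ define
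$$u_n^s(x)=\frac{V_n^s(\rho_nx)-V_n^s(0)-\rho_n\xi_n\cdot x}{\rho_n\mu_n}.$$

**Step 1. Compactness and order.** We have $|u_n^s|\le1$ and $u_n^s(0)=0$. After rescaling, the lower order terms in (S1), (S2) and (3.1) are bounded by
$$\frac{\rho_n}{\mu_n}\big(1+|\xi_n|+\mu_n|Du_n^s|\big)\le\frac{1+|Du_n^s|}{n}.\tag{5.2}$$
By Lemma 2 and (T1), a subsequence converges locally uniformly in $B_1$ to a family $u$ that satisfies (F1).

Let $\{s,t\}\subset S'$ be an edge of $G(\rho_n/n)$. By (S0), the function $u_n^s-u_n^t$ attains its maximum or its minimum over $B_1$ at a point of $B_{1/n}$. Hence $u^s-u^t$ has a global extremum at the origin, where it vanishes. So it does not change sign.

**Step 2. The limit satisfies (F2).** Let $\Phi_u-\varphi$ have a local maximum at $(x,y)$. After adding a quartic term to $\varphi$, we may assume that it is strict. Then $\Phi_{u_n}-\varphi$ has local maxima at points $(x_n,y_n)\to(x,y)$.

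Since $S'$ is a component of $G(\rho_n)$, Lemma 3 applies to $V_n$ at $\rho_nx_n$ and $\rho_ny_n$. Let $s=s_n$ be the element it provides. It attains the maximum in $\Phi_{u_n}(x_n,y_n)$. Therefore $u_n^s(x')-u_n^s(y')-\varphi(x',y')$ has a local maximum at $(x',y')=(x_n,y_n)$. Moreover, the rescaled inequality (S1) holds near $x_n$, and the rescaled inequality (S2) holds near $y_n$.

Fix $\epsilon>0$ and take the matrices $X_n,Y_n$ from (T3). They are bounded in $n$, and by (5.2),
$$\operatorname{tr}\big(a_n^s(\rho_nx_n)X_n\big)-\operatorname{tr}\big(a_n^s(\rho_ny_n)Y_n\big)\ge-K/n .$$
The two diffusion matrices differ by at most $2/n$. Along a subsequence we obtain matrices $X,Y$ and $\lambda I\le A\le\Lambda I$ such that, with $H=D^2\varphi(x,y)$,
$$\operatorname{tr}\big(A(X-Y)\big)\ge0,\qquad\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le H+\epsilon H^2 .$$
For $|e|\le1$, the matrix
$$\Gamma=\begin{pmatrix}A&A-\lambda e\otimes e\\A-\lambda e\otimes e&A\end{pmatrix}$$
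is nonnegative, because the sum and the difference of its two blocks are nonnegative. Multiplying by $\Gamma$ and taking traces gives
$$0\le\operatorname{tr}(\Gamma H)+K\epsilon=\operatorname{tr}\big(A(\varphi_{xx}+\varphi_{xy}+\varphi_{yx}+\varphi_{yy})\big)-2\lambda\langle\varphi_{xy}e,e\rangle+K\epsilon ,$$
with $K$ independent of $\epsilon$. Bounding the trace by $\mathcal P^+$ and letting $\epsilon\to0$ proves (F2).

**Step 3. Conclusion.** By Proposition 1 there are $\theta\le1/4$ and $\xi$ such that $|u^s(x)-\xi\cdot x|\le\theta/4$ in $B_\theta$ for all $s\in S'$. For large $n$ we have $\theta\ge1/n$, and the solution $V_n$ satisfies
$$E(S',\theta\rho_n,\xi_n+\mu_n\xi)\le\mu_n/2 .$$
This contradicts the choice of $V_n$. $\Box$

We state the estimates in the unit ball, since translations and dilations preserve the form of (1.1). Write
$$[V]=\max_s\sup_{B_1}\big(|V^s|+|f^s-rV^s|\big).$$

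**Theorem 1.** *Assume [H1]–[H5], with [H4] in $B_1$, and let $V$ be a bounded solution of (1.1) in $B_1$. Then*
$$\max_s\|V^s\|_{C^{1,\alpha}(B_{1/2})}\le K[V].\tag{5.3}$$
*The exponent $\alpha\in(0,1)$ depends only on $m,q,\lambda,\Lambda$. The constant $K$ depends only on these and on bounds in $B_1$ for $|b^s|$ and for the Lipschitz constants of $a^s$. Neither depends on $C$ or $\chi$. Moreover, smooth fit holds: $DV^s(x)=DV^t(x)$ whenever $s\to t$ is active at $x$.*

*Proof.* Fix $x_0\in B_{3/4}$, and replace $V$ by $V(x_0+R\,\cdot)/[V]$ with $R$ small. This divides all costs by $[V]$, which preserves [H3] and [H5]. For a suitable $R$, depending only on the stated bounds, the new solution is normalized.

Fix $s\in S$. We construct triples $(\rho_n,\xi_n,\mu_n)$ that satisfy (5.1), with $S'=S_n$ the component of $s$ in $G(\rho_n)$. Start from
$$\rho_0=\epsilon_0^2/2,\qquad\xi_0=0,\qquad\mu_0=2/\rho_0 .$$

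If $S_n$ is not a component of $G(\epsilon_0\rho_n)$, take
$$(\rho_{n+1},\xi_{n+1},\mu_{n+1})=(\epsilon_0\rho_n,\ \xi_n,\ \mu_n/\epsilon_0).$$
Then (5.1) still holds and $S_{n+1}$ is strictly smaller than $S_n$. So this case occurs fewer than $q^2$ times.

Otherwise apply Lemma 5 and take
$$(\rho_{n+1},\xi_{n+1},\mu_{n+1})=(\theta\rho_n,\ \xi',\ \mu_n/2).$$
Comparing the two affine approximations on $B_{\theta\rho_n}$ gives $|\xi_{n+1}-\xi_n|\le2\mu_n/\epsilon_0$. Since $\rho_n\le\epsilon_0^2/2$,
$$\rho_{n+1}(1+|\xi_{n+1}|)\le\tfrac14\big(\epsilon_0\mu_n+2\rho_n\mu_n/\epsilon_0\big)\le\epsilon_0\mu_{n+1}.$$
So (5.1) holds again.

In both cases $\epsilon_0\le\rho_{n+1}/\rho_n\le1/4$, and altogether
$$\mu_n\le\mu_0(2/\epsilon_0)^{q^2}2^{-n}.$$
Hence $\xi_n$ converges to some $\xi$, with $|\xi-\xi_n|\le K2^{-n}$. Define $\alpha$ by $\epsilon_0^\alpha=1/2$. For $\rho_{n+1}\le|x|<\rho_n$ we have $2^{-n}\le(\rho_n/\rho_0)^\alpha\le K|x|^\alpha$. Therefore
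$$|V^s(x)-V^s(0)-\xi\cdot x|\le K|x|^{1+\alpha}\quad\text{in }B_{\rho_0},\qquad|\xi|\le K .$$
Such an expansion, uniform in $x_0\in B_{3/4}$, implies (5.3).

By dilation, $V$ is $C^1$ in all of $B_1$. If $s\to t$ is active at $x$, then $V^s-V^t$ has an extremum at $x$ by (S0), so the two gradients agree. $\Box$

We turn to second derivatives. Part (i) below is in the spirit of [24], and its proof adapts the standard argument for the obstacle problem [3].

**Theorem 2.** *Under the assumptions of Theorem 1:*

*(i) Every $V^s$ belongs to $C^{1,1}_{\rm loc}(B_1)$.*

*(ii) There is $c_m>0$, depending only on $m$, with the following property. If $\|a^s-I\|\le\delta\le1/2$ in $B_1$ for all $s$, and $2\le p\le c_m/\delta$, then*
$$\max_s\|V^s\|_{W^{2,p}(B_{1/4})}\le K[V],\tag{5.4}$$
*where $K$ depends only on $p$ and on the quantities listed in Theorem 1.*

*Proof.* (i) Fix $x_0$. By [H5], the moves active at $x_0$ form a directed graph without cycles. All other moves are inactive near $x_0$. By induction along this graph, it suffices to prove that $V^s$ is $C^{1,1}$ near $x_0$ when this is known for every $V^t$ such that $s\to t$ is active at $x_0$.

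Let $Z$ be the closed set where some move from $s$ is active. Outside $Z$, the function $V^s$ solves a linear equation with Lipschitz coefficients, so it is classical by Schauder theory. We may therefore assume $x_0\in Z$.

Let $z\in Z$ be close to $x_0$, with $s\to t$ active at $z$, and put $\ell_z(x)=V^s(z)+DV^t(z)\cdot(x-z)$. By (S0) and the induction hypothesis, one of the two functions $\pm(V^s-\ell_z)$ is at least $-K\rho^2$ in $B_\rho(z)$, for all small $\rho$. By Lemma 2 and Theorem 1, it satisfies both Pucci inequalities with bounded right side. The Harnack inequality (T2) then gives
$$|V^s(x)-\ell_z(x)|\le K|x-z|^2\tag{5.5}$$
near $x_0$, uniformly in $z$.

Now let $x\notin Z$ be close to $x_0$. Let $z$ be a nearest point of $Z$, and put $\rho=|x-z|$. By (5.5), the Schauder estimate for $V^s-\ell_z$ in $B_\rho(x)$ gives
$$|DV^s(x)-D\ell_z|\le K\rho,\qquad|D^2V^s|\le K\ \text{ in }B_{\rho/2}(x).$$
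Using the second bound when $|y-x|<\rho/2$, and the first bound with (5.5) otherwise, we get
$$|V^s(y)-V^s(x)-DV^s(x)\cdot(y-x)|\le K|y-x|^2 .$$
For $x\in Z$ this is (5.5). It thus holds for all $x,y$ near $x_0$, which proves (i).

(ii) By (i), the inequalities (3.1) hold almost everywhere, with $\lambda=1-\delta$ and $\Lambda=1+\delta$. Together with (5.3), they give
$$|\Delta V^s|\le\sqrt m\,\delta\,|D^2V^s|+K[V]\quad\text{a.e. in }B_{1/2},$$
where $|\cdot|$ is the Frobenius norm. Take $\zeta\in C_c^\infty(B_{1/2})$ equal to one on $B_{1/4}$. For $p\ge2$ the constant in the Calderón–Zygmund inequality is at most $K_mp$ [20, Chapters II and III]. Hence
$$\|D^2(\zeta V^s)\|_p\le K_mp\,\|\Delta(\zeta V^s)\|_p\le K_m\sqrt m\,p\,\delta\,\|D^2(\zeta V^s)\|_p+K[V].$$
The left side is finite by (i). We absorb the first term on the right when $K_m\sqrt m\,p\,\delta\le1/2$. $\Box$

Since (5.3) and (5.4) do not involve the costs, we can now allow free loops.

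**Corollary 1.** *Assume [H1]–[H3] and $r>r_0$. Among the solutions of (1.1) in $\mathbb R^m$ with linear growth there is a largest one and a smallest one. If [H4] holds in $B_1$, both satisfy (5.3) and smooth fit there. Both satisfy (5.4) under the conditions on $\delta$ and $p$ in Theorem 2(ii). In particular, if the solution is unique, these conclusions hold for the value of the game.*

*Proof.* Replace $C(i,k)$ by $C(i,k)-\epsilon$ for $i\ne k$. For small $\epsilon>0$, [H3] still holds. A closed chain made only of moves of II has positive price by [H3]. The price of any other closed chain is strictly increasing in $\epsilon$. We can therefore choose $\epsilon_n\downarrow0$ so that no closed chain of moves has price zero. Let $V_n$ be the corresponding solutions given by Theorem A.

Let $U$ be any solution of the original system with linear growth; one exists by Theorem A(i). Lowering $C$ raises $M^{ij}$, so $U$ and $V_{n+1}$ are subsolutions of the $n$-th system. By Theorem A(ii),
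$$U\le V_{n+1}\le V_n .$$
The $V_n$ are uniformly Lipschitz, so they converge locally uniformly. Their limit solves (1.1) by stability, has linear growth, and lies above every $U$. The estimates for $V_n$ pass to the limit.

The smallest solution is obtained in the same way from $C(i,k)+\epsilon$. The last assertion follows from Theorem A(i). $\Box$

## 6 A game with a singular value

We now construct a game whose value has a power singularity at the origin. A loop of six moves is active there, but on almost every ray from the origin at least one of these moves is inactive nearby. The first fact makes the singularity possible, and the second gives uniqueness. We begin with the six profiles.

**Lemma 6.** *There are $\eta_0>0$ and $K$ such that the following holds for $0<\eta<\eta_0$. There exist nonzero functions $u_1,\dots,u_6\in C^1(\mathbb R^2)$, positively homogeneous of degree $2-\eta$, and constant coefficient operators $L_n=\operatorname{tr}(a_nD^2)$ with $\|a_n-I\|\le K\eta$. Finitely many rays divide the plane into closed sectors, in each of which all $u_n$ are smooth away from the origin. Off these rays, with $u_7=u_1$:*

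*(i) $u_n\le u_{n+1}$ and $L_nu_n\ge0$ for odd $n$, while $u_n\ge u_{n+1}$ and $L_nu_n\le0$ for even $n$;*

*(ii) $L_nu_n=0$ wherever $u_n\ne u_{n+1}$;*

*(iii) at no point are all six functions equal.*

*Proof.* Write $z=x+\mathrm iy=\rho e^{\mathrm i\theta}$ with $0\le\theta\le2\pi$, so that the two sides of the positive $x$-axis are distinguished. On this slit plane consider the harmonic function
$$u=\operatorname{Im}z^{2-\eta}=2xy+\eta h_\eta .$$
Here $h_\eta$ is smooth in $(\eta,\rho,\theta)$ for $\rho>0$, and
$$h_0=-\operatorname{Im}(z^2\log z)=-2xy\log\rho-\theta(x^2-y^2).$$
All expansions below hold uniformly, together with two derivatives, on the slit annulus $1/2\le\rho\le2$. Signs extend to all $\rho>0$ by homogeneity.

**Step 1. A reflected copy of $u$.** For $\kappa$ near $\pi$, let
$$R(x,y)=(x+\kappa\eta y,\,-y).$$
This is an involution that fixes the $x$-axis and exchanges the two sides of the slit. For a function $v$ and an operator $L=\operatorname{tr}(aD^2)$, put
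$$\tilde v=-v\circ R,\qquad\tilde L=\operatorname{tr}(RaR^TD^2).$$
Then $\tilde L\tilde v=-(Lv)\circ R$.

The function
$$F=(\tilde u-u)/\eta=2\kappa y^2-h_\eta\circ R-h_\eta$$
is smooth in $(\eta,\kappa,\rho,\theta)$. At $\eta=0$ it equals $2\kappa y^2+2\pi(x^2-y^2)$. On the unit circle, the equations $F=\partial_\theta F=0$ hold at $(\eta,\kappa,\theta)=(0,\pi,\pi/2)$. Their Jacobian matrix in $(\kappa,\theta)$ at this point is $\operatorname{diag}(2,4\pi)$. The implicit function theorem gives
$$\kappa=\pi+O(\eta),\qquad\theta_1=\pi/2+O(\eta)$$
such that, by homogeneity, $F$ and $DF$ vanish on the ray $\theta=\theta_1$. Fix this $\kappa$.

Since $F\circ R=F$, both $F$ and $DF$ also vanish on the image of that ray under $R$. This is a ray $\theta=\theta_2=3\pi/2+O(\eta)$. Moreover,
$$F=2\pi x^2+O(\eta).\tag{6.1}$$
On the unit circle, $F$ is therefore strictly convex in $\theta$ on fixed neighborhoods of $\pi/2$ and $3\pi/2$, and positive on the arc between them. Hence $F>0$ for $\theta_1<\theta<\theta_2$.

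Define
$$P=u\ \text{ for }0\le\theta\le\theta_2,\qquad P=\tilde u\ \text{ for }\theta_2\le\theta\le2\pi .$$
At a point $(x,0)$ with $x>0$, both pieces vanish and have gradient $(0,(2-\eta)x^{1-\eta})$. So $P\in C^1(\mathbb R^2)$. The function $\tilde P$ equals $u$ for $\theta\le\theta_1$ and $\tilde u$ for $\theta\ge\theta_1$. Also $\Delta\tilde u=\eta\Delta F=4\pi\eta+O(\eta^2)>0$. Thus, off the gluing rays,
$$P\le\tilde P,\quad\{P<\tilde P\}=\{\theta_1<\theta<\theta_2\},\quad\Delta P\ge0,\quad\Delta P=0\ \text{ for }0<\theta<\theta_2 .\tag{6.2}$$

**Step 2. A sheared copy of $u$.** For $\tau\in[0,1]$, let
$$T(x,y)=\big(x+2\pi\eta y,\ (1+\tau\eta)y\big),\qquad w=\frac{u\circ T}{1+\tau\eta},\qquad L'=\operatorname{tr}\big(T^{-1}(T^{-1})^TD^2\big).$$
Then $L'w=0$ in the slit plane. The functions $w$ and $u$ have the same value and gradient on the ray $\theta=0$. Uniformly in $\tau$,
$$G:=\frac{w-u}{\eta}=4\pi y^2+\frac{h_\eta\circ T}{1+\tau\eta}-h_\eta=4\pi y^2+O(\eta).\tag{6.3}$$

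Consider $G$ on the unit circle as a function of $\theta$. The map $T$ fixes $(-1,0)$, and $u(-1,0)=-\sin\pi\eta$. Together with (6.3), this gives
$$G(\pi)=\frac{\tau\sin\pi\eta}{1+\tau\eta},\qquad G'(\pi)=O(\eta),\qquad G''\ge4\pi\ \text{ on }[7\pi/8,9\pi/8].$$
So the minimum of $G$ on this interval lies between $G(\pi)-K\eta^2$ and $G(\pi)$. It is at most zero for $\tau=0$, and it is positive for $\tau=1$ when $\eta$ is small. By continuity we can fix $\tau$ so that it equals zero. It is attained at some $\theta_3=\pi+O(\eta)$.

Now $G$ and $DG$ vanish on the rays $\theta=0$ and $\theta=\theta_3$. As in Step 1, (6.3) shows that $G>0$ between them. Define
$$Q=w\ \text{ for }0\le\theta\le\theta_3,\qquad Q=P\ \text{ elsewhere.}$$
Then $Q\in C^1(\mathbb R^2)$. By (6.1) and (6.3),
$$L'u=-\eta L'G=-8\pi\eta+O(\eta^2),\qquad L'\tilde u=L'u+\eta L'F=-4\pi\eta+O(\eta^2).$$
Both are negative. Thus, off the gluing rays,
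$$Q\ge P,\quad\{Q>P\}=\{0<\theta<\theta_3\},\quad L'Q\le0,\quad L'Q=0\ \text{ for }0<\theta<\theta_3 .\tag{6.4}$$

**Step 3. The loop.** Take

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $u_n$ | $P$ | $\tilde P$ | $\tilde Q$ | $\tilde P$ | $P$ | $Q$ |
| $L_n$ | $\Delta$ | $\tilde\Delta$ | $\tilde{L'}$ | $\tilde\Delta$ | $\Delta$ | $L'$ |

We have $\theta_1<\theta_3<\theta_2$. So (i) and (ii) for $n=1,5,6$ follow from (6.2) and (6.4). The map $v\mapsto\tilde v$ reverses inequalities and turns these three cases into $n=4,2,3$, respectively.

Finally, $P<Q$ for $0<\theta\le\theta_1$, and hence $\tilde Q<\tilde P$ for $\theta_2\le\theta<2\pi$. Also $P<\tilde P$ for $\theta_1<\theta<\theta_2$. This proves (iii). $\Box$

**Theorem 3.** *Let $d=m\ge2$, $q=3$, $r>0$, $b^s=0$, and*
$$C(i,k)=\chi(i,k)=1\qquad\text{for all }i\ne k .$$
*For every $\eta\in(0,\eta_0)$ there are constant invertible matrices $\sigma^s$ with $\|a^s-I\|\le K\eta$, where $K$ is an absolute constant, and bounded Lipschitz functions $f^s$, such that:*

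*(i) The system (1.1) has exactly one solution $V$ of linear growth in $\mathbb R^m$.*

*(ii) $V$ is of class $C^{1,1-\eta}$. In no neighborhood of the origin is $V^{11}$ of class $C^{1,\gamma}$ with $\gamma>1-\eta$, or of class $W^{2,p}$ with $p\ge2/\eta$.*

*If $m\ge3$, the functions $f^s$ can be taken constant near the origin.*

*Proof.* We divide the proof into three steps.

**Step 1. The data.** Consider the loop
$$s_1=(1,1)\to s_2=(1,2)\to s_3=(2,2)\to s_4=(2,3)\to s_5=(3,3)\to s_6=(3,1)\to s_1 .\tag{6.5}$$
The move from $s_n$ belongs to II for odd $n$ and to I for even $n$.

Write $x'=(x_1,x_2)$. Put $u^{s_n}(x)=u_n(x')$ and $a^{s_n}=\operatorname{diag}(a_n,I_{m-2})$. For the three remaining $s$, put $u^s=0$ and $a^s=I$. Let $\sigma^s=(2a^s)^{1/2}$, and let
$$(v^{ij})=\begin{pmatrix}1&0&\frac12\\ \frac12&1&0\\ 0&\frac12&1\end{pmatrix}.$$

Choose $0\le\zeta\in C_c^\infty(\mathbb R^m)$ such that $\zeta(0)>0$, $|\zeta u^s|<1/4$ for all $s$, and $\zeta$ does not depend on $x'$ near $\{x'=0\}$. If $m\ge3$, let $\zeta$ be a multiple of $\cosh(\sqrt r\,x_3)$ near the origin. Define
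$$V^s=v^s+\zeta u^s,\qquad f^s=rV^s-2\langle a^sD\zeta,Du^s\rangle-u^s\mathcal A^s\zeta .$$
The term containing $Du^s$ vanishes near $\{x'=0\}$, and $Du^s$ is locally Lipschitz elsewhere. So $f^s$ is bounded and Lipschitz. If $m\ge3$, then $f^s=rv^s$ near the origin.

Assertion (ii) follows from the homogeneity of the $u_n$. In particular, $D^2u_1$ is nonzero and homogeneous of degree $-\eta$ in two variables, so it is not locally in $L^p$ when $p\eta\ge2$.

**Step 2. $V$ is a solution.** By Lemma 6(i), the inequalities in (S0) hold for the six moves (6.5). The move from $s_n$ is active exactly where $\zeta(u_n-u_{n+1})=0$. For every other move, the matrix $v$ satisfies the corresponding inequality with a margin of at least $1/2$. So $V$ satisfies it strictly, and that move is never active.

Take finitely many nonzero linear forms $\ell_j(x')$, including $x_1$ and $x_2$, whose zero sets contain the rays of Lemma 6. Put
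$$\Sigma=\bigcup_j\{\ell_j=0\}\subset\mathbb R^m,\qquad k(x)=\sum_j|\ell_j(x')| .$$
Off $\Sigma$, the function $k$ is locally affine, $V$ is smooth, and
$$\mathcal R^s:=rV^s-\mathcal A^sV^s-f^s=-\zeta\,\mathcal A^su^s .$$
By Lemma 6(i) and (ii), conditions (S1) and (S2) hold classically off $\Sigma$.

To cross $\Sigma$, let $V^s-\varphi$ have a strict local maximum at a point $x$ of the open set in (S1). Then $V^s-\varphi+\epsilon k$ has local maxima at points $x_\epsilon\to x$ as $\epsilon\downarrow0$. These points are not in $\Sigma$, because $V^s-\varphi$ is $C^1$ and $k$ has a convex corner at every point of $\Sigma$. Hence $D^2V^s\le D^2\varphi$ at $x_\epsilon$, and so $rV^s-\mathcal A^s\varphi-f^s\le0$ there. Letting $\epsilon\to0$ proves (S1). The proof of (S2) is symmetric. By Lemma 1, $V$ is a solution.

**Step 3. Uniqueness.** Let $U$ be a solution of linear growth. For $\epsilon>0$, the function
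$$U^s(x)-V^s(x)+\epsilon\big(k(x)-|x|^2\big)\tag{6.6}$$
attains its maximum over $S\times\mathbb R^m$. Let $\hat x$ be a maximum point, and let $\hat S$ be the set of those $s$ that attain the maximum at $\hat x$.

We claim that $\hat x\notin\Sigma$. Suppose that $\ell_j(\hat x')=0$, and let $s\in\hat S$. If $\hat x'\ne0$, then $V^s$ is $C^{1,1}$ near $\hat x$, and $k-|\ell_j|$ is convex. If $\hat x'=0$, then $V^s-v^s=O(|x'|^{2-\eta})\le\epsilon k/2$ near $\hat x$. In both cases there is a quadratic polynomial $\psi$ such that
$$U^s\le\psi-\tfrac\epsilon2|\ell_j|\quad\text{near }\hat x,\qquad U^s(\hat x)=\psi(\hat x).$$
So $\psi-n\ell_j^2$ touches $U^s$ from above at $\hat x$ for every $n$. For large $n$ this contradicts Lemma 2, and the claim follows.

Now let $s\in\hat S$, and consider two possibilities.

(a) A move $s\to t$ of I is active for $U$ at $\hat x$. Then $U^t=U^s+1$ and $V^t\le V^s+1$ at $\hat x$. So $t\in\hat S$, and the move is active for $V$ as well.

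(b) $\mathcal R^s(\hat x)<0$. Then $\zeta(\hat x)>0$ and $s=s_n$ with $n$ odd. By Lemma 6(ii), the move $s\to t$ of (6.5) is active for $V$ at $\hat x$. Since $V^t=V^s-1$ and $U^t\ge U^s-1$ there, we get $t\in\hat S$.

Suppose that every $s\in\hat S$ satisfies (a) or (b). Iterating, we find a loop that is active for $V$ at $\hat x$. By Step 2 it is the whole loop (6.5). Its moves of player II come from (b), so $\zeta(\hat x)>0$. Then all six profiles agree at $\hat x'$, contrary to Lemma 6(iii).

Hence some $s\in\hat S$ satisfies neither (a) nor (b). Apply (S1) to $U^s$ at $\hat x$ with the test function $V^s-\epsilon k+\epsilon|x|^2$. Since $\mathcal R^s(\hat x)\ge0$, we obtain
$$r(U^s-V^s)(\hat x)\le2\epsilon\operatorname{tr}a^s .$$
The function $k(x)-|x|^2$ is bounded above, so the maximum of (6.6) is at most a constant times $\epsilon$. Letting $\epsilon\to0$ gives $U\le V$.

The same argument for $V-U$, with the roles of the two players exchanged, gives $V\le U$. $\Box$

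**Corollary 2.** *In Theorem 3, let $r>r_0$. Then the game has a value, equal to $V$. If the cost of each switch of player I is lowered to $1-\epsilon$, with $\epsilon>0$ small and irrational, then [H5] holds and the value $V_\epsilon$ is locally $C^{1,1}$. As $\epsilon\to0$, the norms of $V_\epsilon^{11}$ in $C^{1,\gamma}(B_1)$ for $\gamma>1-\eta$, and in $W^{2,p}(B_1)$ for $p\ge2/\eta$, tend to infinity.*

*Proof.* The first assertion follows from Theorem A(i) and uniqueness. A closed chain with $n_1$ moves of I and $n_2$ moves of II has price $n_2-(1-\epsilon)n_1\ne0$. So Theorems A and 2(i) apply to $V_\epsilon$. By the proof of Corollary 1, $V_\epsilon\to V$ locally uniformly. A subsequence bounded in one of the stated norms would contradict Theorem 3(ii). $\Box$

**Remark.** Taking $\eta=\delta/K$ shows that (5.4) fails for $p\ge2K/\delta$ when $\delta$ is small. So the range of $p$ in Theorem 2(ii) is sharp up to a dimensional factor, for every $m\ge2$, even among games that satisfy [H5].

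We have not determined the best exponent in Theorem 1 for a large ratio $\Lambda/\lambda$, nor whether it can be chosen independently of $q$. When free loops destroy uniqueness, we make no $C^{1,\alpha}$ claim for solutions other than the largest and the smallest.
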